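# ON BICKEL AND RITOV'S CONJECTURE WHEN SEVERAL ESTIMATES MAY BE REPORTED: A HIERARCHY OF ITERATED LOGARITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efromovich and Low disproved Bickel and Ritov's conjecture on adaptive estimation of $\int (f^{(k)})^2$ over Lipschitz classes of periodic densities. If an estimator has the parametric rate for some order $\beta>2k+1/4$, then at every order in $(k,2k+1/4)$ the factor $n^2$ in the optimal rate must be replaced by $n^2/\ln n$. We determine how much of this lower bound survives when the statistician reports $m$ numbers and is charged only the smallest of their squared errors, the parametric rate being required as before.

For fixed $m$ and any finite set of at least $m$ orders in $(k,2k+1/4)$, the best common replacement for $\ln n$ is, up to constants, the $m$ times iterated logarithm of $n$. We characterize all attainable combinations of losses on such a set, and show that $m$ estimates can be rate optimal for at most $m$ orders in $(k,2k+1/4]$. On a nondegenerate subinterval of $(k,2k+1/4)$ bounded away from $k$, the best replacement for $\ln n$ with $m_n\ge2$ estimates is of order $\ln(e+m_n^{-1}\ln n)$. On such an interval the conjectured rates are therefore attainable if and only if $m_n$ is at least of order $\ln n$.

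*AMS subject classifications.* Primary 62G05; secondary 62C20, 62G20.

*Key words and phrases.* Quadratic functional, adaptation, list estimation, constrained risk inequality.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $[0,1]$. For a fixed integer $k\ge0$ we wish to estimate $\theta(f)=\int_0^1[f^{(k)}(x)]^2dx$. For $\beta>k$ and $p=\lfloor\beta\rfloor$, let $\mathscr L(\beta)$ consist of the $p$ times differentiable densities with $f^{(l)}(0)=f^{(l)}(1)$ for $l\le p$ and $|f^{(p)}(x)-f^{(p)}(y)|\le|x-y|^{\beta-p}$. Put $\beta^*=2k+1/4$. For $k<\beta\le\beta^*$ and $A\ge1$, write

$$\rho_n(\beta,A)=\Big(\frac{A}{n^2}\Big)^{\tau(\beta)},\qquad \tau(\beta)=\frac{4(\beta-k)}{4\beta+1}\le\frac12,\qquad \rho_n(\beta)=\rho_n(\beta,1).$$

Bickel and Ritov (1988) solved the problem for known $\beta$. In the regular case $\beta>\beta^*$ there is an efficient estimator:

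$$\sup_{f\in\mathscr L(\beta)}\big|nE_f(\hat\theta_n-\theta(f))^2-4\operatorname{Var}_f f^{(2k)}(X_1)\big|\to0. \tag{1.1}$$

For $k<\beta\le\beta^*$ the minimax mean squared error is of order $\rho_n(\beta)$. They conjectured that cross validation would give the same performance for unknown $\beta$.

Efromovich and Low (1996a) showed that one projection estimator satisfies (1.1) for all $\beta>\beta^*$. They also showed that an estimator with risk $O(1/n)$ on a regular class has maximal risk at least

$$c\,\rho_n(\beta,\ln n) \tag{1.2}$$

on $\mathscr L(\beta)$ for every $\beta\in(k,\beta^*)$. So the conjecture is false.

Cross validation is a rule for choosing among candidate estimates. To see how far (1.2) extends, we let the final choice be made perfectly. A *list of length $m$* is a nonempty set $\hat\Theta_n$ of at most $m$ numbers computed from the sample, and its risk is

$$R_n(f)=E_f\min_{t\in\hat\Theta_n}(t-\theta(f))^2,\qquad R_n(\beta)=\sup_{f\in\mathscr L(\beta)}R_n(f). \tag{1.3}$$

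A lower bound for (1.3) applies to every rule that selects one of $m$ data-driven candidates, even a rule that knows $f$. We call a sequence of lists *regular* if $R_n(\beta)=O(1/n)$ for some $\beta>\beta^*$. We say that it has *price* $A_n\ge1$ at $\beta\le\beta^*$ if $R_n(\beta)=O(\rho_n(\beta,A_n))$. The conjecture asks for price 1, and (1.2) says that a regular list of length one pays $\ln n$.

Write $\ln_1n=\ln n$ and $\ln_{r+1}n=\ln\ln_rn$. In Section 2 we show that (1.2) is the first member of an infinite hierarchy. On any finite set of at least $m$ orders in $(k,\beta^*)$, the best common price of a regular list of fixed length $m$ is $\ln_mn$. Each additional estimate takes a logarithm of the price, and no fixed number of estimates removes it. We also find the price on arbitrary sets of orders bounded away from $k$ and, on intervals, for lists of growing length. The gain depends on choosing after the sample is drawn. If the best of $m$ estimators is chosen from knowledge of $f$ alone, the common price on $m$ orders remains $\ln n$.

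For a single estimate, adaptive procedures with the logarithmic price were developed in Gaussian models by Efromovich and Low (1996b), Klemelä (2006) and Cai and Low (2006a), and for densities by Laurent (2005) and Giné and Nickl (2008). See Cleanthous, Georgiadis and Lepski (2024) for recent multivariate lower bounds. The price of adaptation is known to depend on the criterion. It is $\ln\ln n$ in testing [Spokoiny (1996)], and for linear functionals it can vanish under probabilistic error [Cai and Low (2006b)].

Lists originate in coding theory [Elias (1957)] and are used in robust estimation [Charikar, Steinhardt and Valiant (2017)]. Risks of the form (1.3) are studied for Euclidean parameters in the preprint *Lower bounds for list estimation* (2026). Hierarchies of iterated logarithms occur, for other reasons, in sampling with few rounds [Agarwal, Agarwal, Assadi and Khanna (2017)]. We know of no earlier such hierarchy in adaptive estimation.

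Our lists are built from the selection rule of Lepski (1990). Our lower bounds use the perturbations of Ingster (1986) and the constrained risk idea of Brown and Low (1996), as Efromovich and Low did. The new step is to superimpose $m$ perturbations whose strengths decrease as iterated logarithms.

## 2. Main results

For $A\ge1$ and $x\ge0$, set $\Phi_A(x)=\ln(1+x/A)$. The first theorem describes all prices attainable on a finite set of orders.

**THEOREM 1.** *Fix $m\ge1$ and $\beta^*>\beta_1>\dots>\beta_K>k$, and let $A_i=A_{i,n}\ge1$. A regular list of length $m$ with price $A_i$ at $\beta_i$ for every $i$ exists if and only if*

$$\Phi_{A_{i_m}}\circ\cdots\circ\Phi_{A_{i_1}}(\ln n)=O(1)\quad\text{for all }1\le i_1<\dots<i_m\le K. \tag{2.1}$$

For $m=1$, condition (2.1) says that $\ln n=O(A_i)$, which is (1.2). For general $m$, one may have price 1 at $\beta_1,\dots,\beta_{m-1}$ and price $\ln_mn$ at all remaining orders. The loss can also be moved to a smoother class, where it becomes larger: if $K=m$ and the price is 1 at every order except $\beta_i$, then the best price at $\beta_i$ is $\ln_in$.

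For a set $B$ of orders, let $N_n(B)$ be the number of intervals $[i/\ln n,(i+1)/\ln n)$, $i\in\mathbb Z$, that meet $B$.

**THEOREM 2.** *Fix $m\ge1$ and $a>k$, and let $B\subset[a,\beta^*)$ have at least $m$ points. A regular list of length $m$ with price $A_n\ge 1$ uniformly over $\beta\in B$ exists if and only if*

$$\ln_mn+\ln N_n(B)=O(A_n).$$

**THEOREM 3.** *Let $a>k$, let $B\subset[a,\beta^*)$ be a nondegenerate interval, and let $m_n\ge2$. A regular list of length $m_n$ with price $A_n\ge 1$ at every $\beta\in B$ exists if and only if*

$$\ln\Big(e+\frac{\ln n}{m_n}\Big)=O(A_n).$$

*In that case the price can be attained uniformly over $B$.*

In all three theorems the list can be chosen so that its first entry satisfies (1.1) for every $\beta>\beta^*$.

We begin with the constructions and then prove the lower bounds. Throughout, $n$ is large, and $c,C$ denote positive constants that do not depend on $n$, on $f$, or on $\beta\in[a,\beta^*]$. In Theorem 1 we take $a=\beta_K$.

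The function $\Phi_A$ is increasing and concave with $\Phi_A(0)=0$. Thus, for $b\ge1$,

$$\Phi_A(x)\le x,\qquad \Phi_A(bx)\le b\,\Phi_A(x),\qquad \Phi_{bA}(x)\le\Phi_A(x)\le b\,\Phi_{bA}(x). \tag{2.2}$$

In particular, (2.1) is unaffected if $\ln n$ or the $A_i$ are multiplied by constants.

***Projection estimates.*** For $j\ge0$ define

$$H_j(x)=2\sum_{2^{j-1}<\nu\le2^j}(2\pi\nu)^{2k}\cos(2\pi\nu x),\qquad Y_j=\frac1{n(n-1)}\sum_{s\ne t}H_j(X_s-X_t),$$

and put

$$T_j=\mathbf 1\{k=0\}+\sum_{l=0}^jY_l,\qquad e_j=E_fY_j,\qquad \sigma_j=\frac{2^{j(2k+1/2)}}{n}.$$

If $c_\nu$ are the complex Fourier coefficients of $f$, then $e_j=2\sum_{2^{j-1}<\nu\le2^j}(2\pi\nu)^{2k}|c_\nu|^2$. Hence $\theta(f)-E_fT_j=\sum_{l>j}e_l$.

Every $f\in\mathscr L(\beta)$ satisfies

$$f\le2,\qquad 0\le e_j\le2(2\pi)^{2k}2^{-2j(\beta-k)}. \tag{2.3}$$

For the first bound, note that $f^{(p)}$ has oscillation at most 1 and that derivatives of positive order have mean zero. By descending induction, $f$ has oscillation at most 1. For the second, apply Parseval's identity to the periodic difference $f^{(p)}(\cdot+t)-f^{(p)}$ with $t=2^{-j-1}$. This difference is bounded by $2t^{\beta-p}$, and $4\sin^2(\pi\nu t)\ge2$ on the $j$th band.

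Let $j_0$ be the largest integer with $2^{j_0}\le n^{1/(4k+1)}/\ln n$. Up to a bounded factor this is the cutoff of Efromovich and Low. Let also

$$j(\beta)=\Big\lceil\frac{2\log_2n}{4\beta+1}\Big\rceil .$$

By (2.3), $e_j\le2(2\pi)^{2k}\sigma_j$ for $j\ge j(\beta)$. For $\beta\le\beta^*$ we have $j(\beta)>j_0$ and $\sigma^2_{j(\beta)}\le C\rho_n(\beta)$. All our lists consist of estimates $T_j$ with $j_0\le j\le j(a)$.

Write $J=2^j$ and $G_j(x)=E_fH_j(x-X_1)$. Hoeffding's decomposition is

$$Y_j-e_j=\frac2n\sum_{s=1}^n\big(G_j(X_s)-e_j\big)+U_j, \tag{2.4}$$

where $U_j$ is a degenerate $U$-statistic. Parseval's identity and the Cauchy–Schwarz inequality give

$$\|G_j\|_2^2\le CJ^{2k}e_j,\qquad \|G_j\|_\infty^2\le CJ^{2k+1}e_j,\qquad E_fU_j^2\le C\sigma_j^2. \tag{2.5}$$

**LEMMA 1.** *Let $\beta\ge a$, $f\in\mathscr L(\beta)$ and $j_0<j\le j(a)$. Then $\xi_j=\sigma_j^{-1}(|Y_j-e_j|-e_j/2)_+$ satisfies $E_f\xi_j^2\le C$. Moreover, for a constant $C_0$ depending only on $k$, the statistic $S_j=(Y_j)_+^2/(C_0\sigma_j^2)$ satisfies*

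$$P_f(S_j>x)\le Ce^{-x}\qquad\text{if } j>j(\beta)\text{ and }0\le x\le\ln^2n. \tag{2.6}$$

*Proof.* We use the inequality of Giné, Latała and Zinn (2000), in the form given by Houdré and Reynaud-Bouret (2003). There is an absolute constant $L$ such that, for every bounded symmetric kernel $g$ with $E_fg(X_1,y)\equiv0$ and every $x>0$,

$$P_f\Big\{\Big|\sum_{s\ne t}g(X_s,X_t)\Big|>L\big(nb_1x^{1/2}+nb_2x+n^{1/2}b_3x^{3/2}+b_4x^2\big)\Big\}\le Le^{-x}.$$

Here $b_1^2=E_fg^2(X_1,X_2)$, $b_2$ is the norm of the integral operator with kernel $g$ on $L_2(f)$, $b_3^2=\sup_yE_fg^2(X_1,y)$, and $b_4=\sup|g|$.

Since $f\le2$, the kernel of $U_j$ has $b_1,b_3\le CJ^{2k+1/2}$, $b_2\le CJ^{2k}$ and $b_4\le CJ^{2k+1}$. So, outside an event of probability $Le^{-x}$,

$$|U_j|\le C\sigma_j\sqrt x\,\Big(1+\sqrt{x/J}+x/\sqrt n+x^{3/2}\sqrt J/n\Big).$$

By (2.5) and Bernstein's inequality, outside an event of probability $2e^{-x}$ the linear term in (2.4) has absolute value at most

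$$C\sqrt{\sigma_je_j}\,\big(J^{-1/4}\sqrt x+J^{1/4}x/\sqrt n\big).$$

Now $n^{1/(4k+1)}/\ln n\le J\le2n^{2/(4a+1)}$ with $a>0$. For $1\le x\le\ln^2n$, the first bound is therefore at most $C\sigma_j\sqrt x$, and the second is at most $\sqrt{\sigma_je_j}\le(\sigma_j+e_j)/2$. Thus $P_f(\xi_j^2>C_1x)\le Ce^{-x}$ in this range, with $C_1$ depending only on $k$.

Since $\xi_j\le Cn^2$ surely, integration gives $E_f\xi_j^2\le C$. If $j>j(\beta)$, then $Y_j\le\sigma_j(3(2\pi)^{2k}+\xi_j)$, which gives (2.6) for $x\ge1$. For $x<1$ it holds after enlarging $C$. ∎

The next bound holds sample by sample, so its level $j$ and threshold $\lambda$ may be random.

**LEMMA 2.** *Fix $q\ge1$. Let $a\le\beta\le\beta^*$ and $f\in\mathscr L(\beta)$. There is a random variable $V$ with $E_fV^2\le C\rho_n(\beta)$ for which the following holds. If $j_0\le j\le j(\beta)$, $\lambda\ge1$ and*

$$S_l\le\lambda+q\,(j(\beta)-l)\qquad\text{for all }j<l\le j(\beta), \tag{2.7}$$

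*then $(T_j-\theta(f))^2\le2V^2+C\rho_n(\beta,\lambda)$.*

*Proof.* Take

$$V=\sum_{l=0}^{j(\beta)}|Y_l-e_l|+2\sum_{j_0<l\le j(\beta)}\sigma_l\xi_l.$$

By (2.3)–(2.5), the standard deviation of $Y_l$ is at most $C(\sigma_l+n^{-1/2}2^{l(2k-\beta)})$. For $l\le j(\beta)$,

$$n^{-1/2}2^{l(2k-\beta)}\le2^{-l/4}n^{-1/2}2^{j(\beta)(\beta^*-\beta)}\le2^{-l/4}\sigma_{j(\beta)}.$$

Minkowski's inequality and Lemma 1 now give $E_fV^2\le C\sigma_{j(\beta)}^2$.

Define the real number $l^*$ by $2^{(4\beta+1)l^*}=n^2/\lambda$. Then $l^*\le j(\beta)\le l^*+2\lambda$, and

$$2^{-2l^*(\beta-k)}=\sqrt\lambda\,2^{l^*(2k+1/2)}/n=\rho_n(\beta,\lambda)^{1/2}.$$

By (2.3), the levels $l>l^*$ contribute at most $C\rho_n(\beta,\lambda)^{1/2}$ to $\sum_{l>j}e_l$.

For $j<l\le l^*$, the definition of $\xi_l$ gives $e_l\le2\sigma_l(\sqrt{C_0S_l}+\xi_l)$, and (2.7) gives $S_l\le C\lambda(1+l^*-l)$. Since $\sigma_l$ grows geometrically, the sum of $\sigma_l\sqrt{S_l}$ over these levels is at most $C\rho_n(\beta,\lambda)^{1/2}$. Hence $|T_j-\theta(f)|\le V+C\rho_n(\beta,\lambda)^{1/2}$. ∎

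Put $\Lambda=(8k+8)\ln n$. For $f\in\mathscr L(\beta)$, let $\Omega$ be the event that $S_l\le\Lambda$ for all $l$ with $\max(j_0,j(\beta))<l\le j(a)$. By (2.6), $P_f(\Omega^c)\le Cn^{-8k-8}\ln n$. Also, $|T_j-\theta(f)|\le Cn^{4k+2}$ surely for $j\le j(a)$. Thus $\Omega^c$ contributes $o(1/n)$ to the risk of any entry, and we may argue on $\Omega$.

In each construction below, the first entry equals $T_{j_0}$ unless some $S_l$ exceeds $\Lambda$. If $\beta>\beta^*$, then $j(\beta)\le j_0$ for large $n$, so this entry equals $T_{j_0}$ on $\Omega$. It therefore inherits (1.1) from $T_{j_0}$.

The efficiency of $T_{j_0}$ is the observation of Efromovich and Low, and it follows from (2.3)–(2.5). Its squared bias is $O(2^{-4j_0(\beta-k)})=o(1/n)$, and its degenerate part has variance $O(\sigma_{j_0}^2)=o(1/n)$. Finally, $\sum_{j\le j_0}G_j$ tends to $(-1)^kf^{(2k)}-\mathbf 1\{k=0\}$ in $L_2$, uniformly over $\mathscr L(\beta)$. So all the lists below are regular.

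***The list for Theorem 2.*** Let $\mathcal J=\{j(\beta):\beta\in B\}$ and $N=N_n(B)$. Then $|\mathcal J|\le CN$ and $N\le C\ln n$. For $j_0<l\le\max\mathcal J$, put

$$d_l=\min\{j-l:\ j\in\mathcal J,\ j\ge l\},$$

so that $\sum_le^{-d_l}\le CN$. Let $\hat\jmath(\lambda)$ be the largest such $l$ with $S_l-d_l>\lambda$, or $j_0$ if there is none. We report

$$T_{\hat\jmath(\lambda_1)},\dots,T_{\hat\jmath(\lambda_m)},\qquad \lambda_1=\Lambda,\qquad \lambda_r=\ln_rn+\ln N\quad(2\le r\le m).$$

Each entry insures against a false alarm in the next one.

Let $\beta\in B$ and $f\in\mathscr L(\beta)$. Put $M=\max_{l>j(\beta)}(S_l-d_l)$, an empty maximum being $-\infty$. If $M\le\lambda_r$, then $\hat\jmath(\lambda_r)\le j(\beta)$. Since $d_l\le j(\beta)-l$ for $l\le j(\beta)$, Lemma 2 then applies to the $r$th entry with $\lambda=\lambda_r$ and $q=1$.

On $\Omega$ we have $M\le\lambda_1$. Using the largest $r$ with $M\le\lambda_r$, we obtain

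$$R_n(f)\le C\rho_n(\beta,\lambda_m)+C\sum_{r<m}\rho_n(\beta,\lambda_r)\,P_f(M>\lambda_{r+1}).$$

By (2.6), $P_f(M>\lambda_{r+1})\le CNe^{-\lambda_{r+1}}=C/\ln_rn$. Also $\lambda_r\le C\lambda_m\ln_rn$, so that $\rho_n(\beta,\lambda_r)\le C\rho_n(\beta,\lambda_m)(\ln_rn)^{1/2}$. Hence $R_n(\beta)\le C\rho_n(\beta,\lambda_m)$, which proves sufficiency in Theorem 2.

***The list for Theorem 1.*** Unequal prices call for thresholds that depend on the data. Assume (2.1) and put $j_i=j(\beta_i)$, so that $j_i-j_{i-1}\ge c\ln n$ for $1\le i\le K$. Define

$$Z_i=\max_{j_{i-1}<l\le j_i}\big(S_l-(j_i-l)\big)_+ .$$

Let $\hat\imath$ be the largest $i$ with $Z_i>\Lambda$, or $0$ if there is none. By (2.1) and (2.2), there is a constant $D\ge1$ such that

$$\Phi_{A_{i_m}}\circ\cdots\circ\Phi_{A_{i_1}}(\Lambda)\le\ln(1+D)\qquad\text{for all }i_1<\dots<i_m. \tag{2.8}$$

Call an index $i>\hat\imath$ *retained* if

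$$Z_i>DA_i\qquad\text{and}\qquad Z_{i'}\le\Phi_{A_i}(Z_i)\ \text{ for all }i'>i.$$

The first entry of the list is $T_{j_{\hat\imath}}$. The other entries are the $T_{j_i}$ with $i$ retained.

If $m$ indices $i_1<\dots<i_m$ were retained, then $Z_{i_1}\le\Lambda$ and $Z_{i_{r+1}}\le\Phi_{A_{i_r}}(Z_{i_r})$ for $r<m$. The left side of (2.8) would then be at least $\Phi_{A_{i_m}}(Z_{i_m})>\ln(1+D)$. So at most $m-1$ indices are retained, and the list has length $m$.

Let $f\in\mathscr L(\beta_i)$. Put $M=\max_{i'>i}Z_{i'}$, with $M=0$ if $i=K$. Summing (2.6) over the levels gives $P_f(M>x)\le Ce^{-x}$ for $0\le x\le\Lambda$. On $\Omega$ we have $M\le\Lambda$, and hence $\hat\imath\le i$. In particular, $E_f(e^{M/2}\mathbf 1_\Omega)\le C$.

If $\hat\imath=i$ or $i$ is retained, the list contains $T_{j_i}$, and Lemma 2 applies to it with $\lambda=1$.

Otherwise $\hat\imath<i$ and one of the two conditions for retention fails. In either case

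$$Z_i\le\lambda:=DA_ie^M.$$

For $j_{i-1}<l\le j_i$ this gives $S_l\le\lambda+(j_i-l)$. For $j_{\hat\imath}<l\le j_{i-1}$, the definition of $\hat\imath$ gives $S_l\le\Lambda+(j_i-l)$. This is at most $q(j_i-l)$ for a constant $q$, because $j_i-l\ge c\ln n$. Thus Lemma 2 applies to the first entry with this $\lambda$.

Since $\tau(\beta_i)\le1/2$, the two cases give

$$R_n(f)\le C\rho_n(\beta_i)+C\rho_n(\beta_i,A_i)\,E_f(e^{M/2}\mathbf 1_\Omega)\le C\rho_n(\beta_i,A_i).$$

This proves sufficiency in Theorem 1.

***The list for Theorem 3.*** Put $\mu=\ln(e+m_n^{-1}\ln n)$. If $m_n\le\sqrt{\ln n}$, then $\mu\ge\frac12\ln_2n$, and the list of length two from Theorem 2 suffices.

Suppose that $m_n>\sqrt{\ln n}$. Let $\bar r$ be the least integer with $2^{\bar r}\mu\ge\Lambda$, so that $\bar r=O(\ln_2n)$. For $1\le r\le\bar r$ define

$$F_r=\{j_0\}\cup\{l\in(j_0,j(a)]:\ S_l>2^r\mu\},\qquad s_r=\lceil2^{-r-1}m_n\rceil.$$

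For each $r$, report $T_l$ for the $s_r$ largest elements $l$ of $F_r$, or for all of them if there are fewer. The first entry corresponds to $\max F_{\bar r}$. The number of entries is at most $m_n/2+\bar r\le m_n$.

Let $\beta\in B$ and $f\in\mathscr L(\beta)$. Say that $r$ *succeeds* if fewer than $s_r$ elements of $F_r$ exceed $j(\beta)$. In that case the largest element of $F_r$ not exceeding $j(\beta)$ is used in the list, and Lemma 2 applies to it with $\lambda=2^r\mu$. By Markov's inequality and (2.6),

$$P_f(r\text{ fails})\le C\,2^r\,\frac{\ln n}{m_n}\,e^{-2^r\mu}\le C\,2^re^{-2^r}.$$

On $\Omega$ the index $\bar r$ succeeds. Using the first successful index, we get

$$R_n(f)\le C\rho_n(\beta,\mu)\Big(1+\sum_{r=2}^{\bar r}2^rP_f(r-1\text{ fails})\Big)\le C\rho_n(\beta,\mu).$$

This proves sufficiency in Theorem 3.

***Lower bounds.*** We now show that none of these lists can be improved in order. Let $f_0\equiv1$, which belongs to every class. The first proposition allows lists of arbitrary, possibly random, finite length.

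**PROPOSITION 1.** *Fix $\beta^*\ge\beta_1>\dots>\beta_m>k$. There are $\eta,C>0$ such that the following holds for all large $n$. Suppose that $0\le x_0\le\ln n$, that $A_1,\dots,A_m\ge1$, and that*

$$R_n(f_0)\le e^{-x_0}\rho_n(\beta_1),\qquad R_n(\beta_i)\le\rho_n(\beta_i,A_i)\quad(1\le i\le m).$$

*Define $x_i=\Phi_{A_i}(x_{i-1})$. Then*

$$\inf_{f\in\mathscr L(\beta_m)}P_f\big(|\hat\Theta_n|\le m\big)\le Ce^{-\eta x_m}. \tag{2.9}$$

To prove this, we construct $m+1$ disjoint intervals that the list must meet simultaneously. Let $h\not\equiv0$ be infinitely differentiable and supported in $(0,1)$, with $\int h=0$ and $|h^{(l)}|\le1/(2m)$ for $0\le l\le2k+1$. Given $u_1,\dots,u_m\in[1,\ln n]$, set

$$v_i=\big\lceil(n^2/u_i)^{1/(4\beta_i+1)}\big\rceil,\qquad g_i(x)=v_i^{-\beta_i}\sum_{s=0}^{v_i-1}\varepsilon_{is}h(v_ix-s),\qquad f_i=1+g_1+\dots+g_i,$$

where the $\varepsilon_{is}$ are independent symmetric signs. If $k<\beta\le\beta_i$ and $p=\lfloor\beta\rfloor$, then

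$$|g_i^{(p)}(x)-g_i^{(p)}(y)|\le m^{-1}v_i^{p-\beta_i}\min(1,v_i|x-y|)\le m^{-1}|x-y|^{\beta-p}.$$

Hence $f_i\in\mathscr L(\beta_i)$ and $f_i\ge1/2$ for every choice of signs.

The numbers $\Delta_i=\|g_i^{(k)}\|_2^2=\|h^{(k)}\|_2^2\,v_i^{-2(\beta_i-k)}$ do not depend on the signs, and

$$c\,\rho_n(\beta_i,u_i)\le\Delta_i^2\le C\rho_n(\beta_i,u_i). \tag{2.10}$$

Since $\tau$ is strictly increasing, $\Delta_{i-1}/\Delta_i\to0$ for $i\ge2$, uniformly in the $u$'s. The triangle inequality then gives, uniformly in the signs as well,

$$\theta(f_i)-\theta(f_0)=\|g_1^{(k)}+\dots+g_i^{(k)}\|_2^2=\Delta_i(1+o(1)).$$

For large $n$ the intervals

$$I_0=\theta(f_0)+[-\Delta_1/3,\Delta_1/3],\qquad I_i=\theta(f_0)+[\Delta_i/2,2\Delta_i]\quad(1\le i\le m)$$

are therefore disjoint. For $i\ge1$, every point outside $I_i$ is at distance at least $\Delta_i/3$ from $\theta(f_i)$.

Let $P_i$ be the joint law of all the signs and of a sample from $f_i$. Condition on the signs of $g_1,\dots,g_{l-1}$, and average the law of the sample from $f_l$ over the signs of $g_l$. The likelihood ratio of this mixture with respect to a sample from $f_{l-1}$ has second moment

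$$E\Big(1+\sum_s\varepsilon_{ls}\varepsilon'_{ls}w_s\Big)^n,\qquad w_s=v_l^{-2\beta_l}\int\frac{h^2(v_lx-s)}{f_{l-1}(x)}\,dx\le v_l^{-2\beta_l-1},$$

where the $\varepsilon'_{ls}$ are independent copies of the signs. The quantity in parentheses is nonnegative, so this moment is at most

$$\prod_s\cosh(nw_s)\le\exp\big(n^2v_l^{-4\beta_l-1}/2\big)\le e^{u_l}.$$

The Cauchy–Schwarz and Jensen inequalities now give

$$P_l(\mathcal E)^2\le e^{u_l}P_{l-1}(\mathcal E) \tag{2.11}$$

for every event $\mathcal E$ determined by the sample and the signs of $g_1,\dots,g_{l-1}$. Iterating, we find that for $i<i'$ and $\mathcal E$ determined by the sample and the signs of $g_1,\dots,g_i$,

$$P_{i'}(\mathcal E)\le\exp\Big(\max_{i<l\le i'}u_l\Big)\,P_i(\mathcal E)^{2^{-m}}. \tag{2.12}$$

Take $\eta=2^{-m-1}\tau(\beta_m)$. We may assume that $x_m\ge1/\eta$, since otherwise (2.9) holds with $C=e$. By (2.2) the sequence $x_i$ is nonincreasing, so the choice

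$$u_i=\eta x_{i-1}$$

lies in $[1,\ln n]$. Let $\mathcal E_i$ be the event that the list misses $I_i$. Markov's inequality and (2.10) give $P_0(\mathcal E_0)\le Ce^{-x_0}$. For $i\ge1$ we have $u_i/A_i=\eta(e^{x_i}-1)$, so in the same way

$$P_i(\mathcal E_i)\le C(A_i/u_i)^{\tau(\beta_i)}\le Ce^{-\tau(\beta_m)x_i}.$$

For $i<m$, inequality (2.12) yields

$$P_m(\mathcal E_i)\le Ce^{\eta x_i}e^{-2\eta x_i}\le Ce^{-\eta x_m}.$$

The last bound holds directly for $i=m$. A list with at most $m$ entries misses one of $I_0,\dots,I_m$, and so $P_m(|\hat\Theta_n|\le m)\le Ce^{-\eta x_m}$. Under $P_m$ the law of the sample is a mixture over $\mathscr L(\beta_m)$, and (2.9) follows. ∎

A regular list has $R_n(f_0)=O(1/n)$. When $\beta_1<\beta^*$ we may therefore take $x_0=c\ln n$. If the list has length $m$, the left side of (2.9) equals 1, so $x_m$ is bounded. Apply this to each set of $m$ orders in Theorem 1 and absorb the constants by (2.2). This gives (2.1), and Theorem 1 is proved.

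Proposition 1 also shows that the obvious list, made of $m$ nonadaptive estimators, attains the optimal rate at as many orders as any list can.

**COROLLARY.** *If a list of fixed length $m$ has price 1 at $m$ orders $\beta^*\ge\beta_1>\dots>\beta_m>k$, then $\liminf_n R_n(f_0)/\rho_n(\beta_1)>0$. In particular, a list of length $m$ has price 1 at no more than $m$ orders in $(k,\beta^*]$.*

Indeed, if the lower limit were zero, we could let $x_0\to\infty$ along a subsequence with constant $A_i$. Then $x_m\to\infty$, contrary to (2.9). For the second assertion, note that price 1 at an order $\beta_0\in(\beta_1,\beta^*]$ would give $R_n(f_0)=o(\rho_n(\beta_1))$.

Large sets of orders create a second obstacle, similar to the one in adaptive testing.

**PROPOSITION 2.** *Let $a>k$, $B\subset[a,\beta^*]$ and $A\ge1$. If $R_n(\beta)\le\rho_n(\beta,A)$ for all $\beta\in B$, then, for large $n$,*

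$$E_{f_0}|\hat\Theta_n|\ge c\,N_n(B)\,e^{-CA},$$

*where $c$ and $C$ depend only on $k$ and $a$.*

*Proof.* Put $u=C_2A$, with $C_2\ge1$ to be chosen. If $u>\ln n$, the assertion is trivial because $N_n(B)\le C\ln n$. Otherwise, for each $\beta\in B$ use the construction above with a single perturbation, of order $\beta$ and strength $u$. Denote the resulting objects by $\Delta_\beta$, $I_\beta$ and $P_\beta$.

Under $P_\beta$ the list misses $I_\beta$ with probability at most $C(A/u)^{\tau(a)}$. This is at most $1/2$ for a suitable $C_2$. By (2.11), under $f_0$ the list meets $I_\beta$ with probability at least $e^{-u}/4$.

On $[a,\beta^*]$ we have $\tau'\ge1/(4k+1)$, and the constants in (2.10) are uniform. Thus, for $\beta<\beta'$,

$$\Delta_\beta^2/\Delta_{\beta'}^2\ge c\exp\{(\beta'-\beta)\ln n/(4k+1)\}.$$

It follows that $I_\beta$ and $I_{\beta'}$ are disjoint when $\beta'-\beta\ge C_3/\ln n$, for a large constant $C_3$. The set $B$ contains at least $cN_n(B)$ points with this spacing. Summing the probabilities of meeting their intervals completes the proof. ∎

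We can now finish Theorem 2. Proposition 2, applied with a constant multiple of $A_n$, gives $\ln N_n(B)=O(A_n)$. Suppose that $A_n=o(\ln_mn)$ along a subsequence. Starting from $x_0=\ln n$, put $x_i=\Phi_{A_n}(x_{i-1})$. Since $\ln A_n=o(\ln_{i+1}n)$ for $i<m$, induction gives $x_i\sim\ln_{i+1}n$ for $i<m$. Then $x_m=\ln(1+x_{m-1}/A_n)\to\infty$, which contradicts Theorem 1 for any $m$ points of $B$. Hence $\ln_mn=O(A_n)$, and Theorem 2 is proved.

For Theorem 3, suppose that the price is $A_n$ at every $\beta\in B$, with constants that may depend on $\beta$. The sets

$$B_L=\{\beta\in B:\ R_n(\beta)\le L\rho_n(\beta,A_n)\text{ for all }n\ge L\},\qquad L=1,2,\dots,$$

cover $B$, so one of them has positive outer measure. For this set $N_n(B_L)\ge c\ln n$. Proposition 2 gives $m_n^{-1}\ln n\le Ce^{CA_n}$, and Theorem 3 is proved.

Finally, one might suspect that lists help only because the choice among their entries reveals something about $\beta$. The last proposition rules this out: when the minimum in (1.3) is moved outside the expectation, the full logarithm returns.

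**PROPOSITION 3.** *Fix $\beta^*>\beta_1>\dots>\beta_m>k$. For estimators $\hat\theta_{n1},\dots,\hat\theta_{nm}$, put $R_n^\circ(f)=\min_rE_f(\hat\theta_{nr}-\theta(f))^2$. If $R_n^\circ(f_0)=O(1/n)$, then*

$$\liminf_{n\to\infty}\ \max_{i\le m}\ \sup_{f\in\mathscr L(\beta_i)}\frac{R_n^\circ(f)}{\rho_n(\beta_i,\ln n)}>0.$$

*Proof.* Suppose that the maximum tends to zero along a subsequence. Construct $f_0,\dots,f_m$ as in Proposition 1, now with $u_i=\eta\ln n$ for all $i$ and a constant $\eta\in(0,1)$ to be chosen. Let $r(f)$ be the least index attaining $R_n^\circ(f)$. Fix $0\le i<i'\le m$ and $r\le m$, and put

$$\mathcal E=\{r(f_i)=r,\ \hat\theta_{nr}\in I_{i'}\}.$$

The interval $I_{i'}$ is at distance at least $\Delta_{i'}/3$ from $\theta(f_i)$. Markov's inequality and (2.10) therefore give $P_i(\mathcal E)\le n^{-\delta}$ for some $\delta>0$ that does not depend on $\eta$. If $\eta<2^{-m}\delta$, then (2.12) gives $P_{i'}(\mathcal E)\to0$.

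Markov's inequality also gives $P_{i'}\{r(f_{i'})=r,\ \hat\theta_{nr}\notin I_{i'}\}\to0$. So the probability, over the signs, that $r(f_i)=r(f_{i'})=r$ tends to zero. This holds for all $i<i'$ and all $r$. But two of the $m+1$ indices $r(f_0),\dots,r(f_m)$ always coincide, which is a contradiction. ∎
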